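# A One-Counter Proof of the Hardness of the Dual DFA Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual DFA learning problem, the target concept is a string, and each example is a deterministic finite automaton (DFA) labeled by whether it accepts that string. Cohen showed that this problem is cryptographically hard, even for acyclic, leveled automata of logarithmic level width. We give a simpler proof with the same restrictions and assumptions. A formula is written with juxtaposition for OR and brackets for NOT, and is evaluated by a counter on which every subformula acts just as a single variable does. The example automata are defined directly, with no recursion, and two letters suffice.

**Keywords:** computational learning theory, deterministic finite automata, prediction-preserving reductions, formula evaluation

## 1. Introduction

When the examples given to a learner are graphs, even a concept that inspects one path can be hard to learn. Cohen (1998) isolated this phenomenon in the *dual DFA problem*: given automata labeled by whether they accept an unknown string, predict the labels of new automata. He proved that this is as hard as predicting log-depth boolean circuits, and derived hardness results for description logics, logic programs, and programming by demonstration. More recent work on conjunctive queries still quotes his theorem (ten Cate et al., 2024), and we know of no later published proof of it.

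The original proof first puts a circuit into a balanced, strictly alternating form, with negations at the inputs. It then builds the example automata recursively from three gadgets, for monomials, disjunctions, and conjunctions. Correctness is shown by tracing paths through each gadget, while maintaining an invariant on the shape of the automaton.

We keep Cohen's plan, in which the string describes a formula and the automaton evaluates it on a built-in assignment. However, we need neither the normal form nor the gadgets. A state of our automaton is just a position and a counter value, and correctness comes down to one identity. The only outside result used is the hardness of log-depth circuits (Kearns & Valiant, 1989), which is also Cohen's starting point.

Section 2 fixes the definitions, and Section 3 contains the whole proof. Section 4 relates it to earlier constructions.

## 2. Preliminaries

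A class of concepts is *polynomially predictable* if some algorithm, given labeled examples of a target concept drawn from an arbitrary distribution, outputs with probability at least $1-\delta$ a hypothesis of error at most $\epsilon$. Its time and sample size must be polynomial in $1/\epsilon$, $1/\delta$, and the sizes of the target and the examples. The hypothesis may take any form that can be evaluated in polynomial time.

A *prediction-preserving reduction* $\mathcal L_1\trianglelefteq\mathcal L_2$ (Pitt & Warmuth, 1990) consists of a polynomial-time instance mapping $f$ and a concept mapping $g$ with polynomially bounded output size, such that
$$x\in C\iff f(x)\in g(C).$$
The mapping $f$ may depend on size bounds, but not on $C$. Given such a reduction, a predictor for $\mathcal L_2$ yields one for $\mathcal L_1$: apply $f$ to the examples, obtain a hypothesis $H$, and predict $H(f(x))$ on $x$.

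Fix a finite alphabet $\Sigma$. In the class $\mathcal S^{\rm DFA}$, a concept is a string $s\in\Sigma^*$, and its positive examples are the DFAs that accept $s$. The size of a DFA is its number of states, and a missing arc means rejection. *Level $t$* of a DFA is the set of states reached by strings of length $t$. The DFA is *leveled* if distinct levels are disjoint, and its *level width* is the size of its largest level. We write $\mathcal S^{{\rm LDFA}(w)}$ when the examples are restricted to acyclic, leveled DFAs of level width at most $w$.

Circuits have inputs $x_1,\ldots,x_n$, binary AND and OR gates, and unary NOT gates. Logarithms are to base two. By the *cryptographic assumptions* we mean, as Cohen does, that at least one of the following has no probabilistic polynomial-time algorithm: inverting RSA, recognizing quadratic residues, and factoring Blum integers.

**Proposition 1** (Kearns & Valiant, 1989, 1994). *There is a constant $c$ such that, under the cryptographic assumptions, circuits with $n$ inputs and depth at most $c\log n$ are not polynomially predictable.*¹

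## 3. Hardness via a counter

The following is Theorem 2 of Cohen (1998), together with the restrictions on the automata that his proof provides. His statement assumes $|\Sigma|\ge3$.

**Theorem 1.** *Let $|\Sigma|\ge2$. Predicting log-depth circuits reduces to predicting $\mathcal S^{\rm DFA}$, even if the examples must be acyclic, leveled, and of logarithmic level width. Hence, under the cryptographic assumptions, $\mathcal S^{\rm DFA}$ is not polynomially predictable, even with these restrictions.*

To prove it, we write formulae as *expressions* over the $n+2$ symbols $x_1,\ldots,x_n,\,[\,,\,]$. Expressions, and their values under an assignment $\eta=a_1\ldots a_n\in\{0,1\}^n$, are defined as follows.

- A variable $x_i$ is an expression, with value $a_i$.
- If $E$ and $F$ are expressions, then so is $EF$, with value $\max(E(\eta),F(\eta))$.
- If $E$ is an expression, then so is $[E]$, with value $1-E(\eta)$.

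The *nesting* of an expression is the largest number of brackets open at one time.

Given $\eta$, we read an expression from left to right, letting each symbol update a counter $j\ge0$:
$$
x_i:\ j\mapsto\max(j,a_i),
\qquad\quad
[\ :\ j\mapsto\begin{cases}0&\text{if }j=0,\\ j+1&\text{if }j>0,\end{cases}
\qquad\quad
]\ :\ j\mapsto|j-1|.
$$
Informally, a positive counter means that a true disjunct has been found, and that we are counting brackets to find the end of its disjunction.

**Lemma 1.** *Reading an expression $E$ changes the counter from $j$ to $\max(j,E(\eta))$.*

**Proof:** We use induction on the expression. For a variable, this is the rule itself. Reading $EF$ gives $\max(j,E(\eta),F(\eta))$, as required. The three parts of $[E]$ move the counter as follows:
$$
\begin{aligned}
&0\ \to\ 0\ \to\ E(\eta)\ \to\ 1-E(\eta)&&\text{if }j=0,\\
&j\ \to\ j+1\ \to\ j+1\ \to\ j&&\text{if }j>0.
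\end{aligned}
$$
In both cases the result is $\max(j,1-E(\eta))$. ∎

For example, $[x_1[x_2]]$ denotes $\overline{x_1}\wedge x_2$. Starting from $0$, its six symbols produce the counter values $0,0,0,1,0,1$ when $\eta=01$, and $0,1,2,2,1,0$ when $\eta=11$.

Next we put the counter into a DFA over a fixed alphabet. The DFA steps through a fixed list of symbols, and its input says which of them to apply. Assume that $0,1\in\Sigma$.

**Lemma 2.** *Given $n$, $\ell$ and $h$, let $L=(n+2)\ell$. There are mappings $f$ and $g$ such that, for every assignment $\eta$ and every expression $E$ of length at most $\ell$ and nesting at most $h$,*
$$E(\eta)=1\iff f(\eta)\text{ accepts }g(E).$$
*Here $g(E)\in\{0,1\}^L$, and $f(\eta)$ is an acyclic, leveled DFA of level width at most $h+2$, computable in time polynomial in $L$ and $h$.*

**Proof:** Let $u_1\ldots u_L$ consist of $\ell$ copies of the block $x_1\ldots x_n\,[\;]$. We can pick out $E$ as a subsequence of this list by taking its $k$-th symbol from the $k$-th block. Let $g(E)$ have a $1$ in the positions picked and a $0$ elsewhere.

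The states of $f(\eta)$ are the pairs $(t,j)$ with $0\le t\le L$ and $0\le j\le h+1$. The start state is $(0,0)$, and the only accepting state is $(L,1)$. For $1\le t\le L$, the arcs from $(t-1,j)$ are these:

- the letter $1$ leads to $(t,j')$, where $j'$ is the result of applying the rule for $u_t$ to $j$, capped at $h+1$;
- every other letter leads to $(t,j)$.

Every arc increases $t$ by one, so the DFA is acyclic and leveled, with level width at most $h+2$. Its table can be written down directly in polynomial time.

On input $g(E)$, the DFA runs the counter on $E$, starting from $0$. The cap has no effect, because $j\le k+1$ whenever $k$ brackets are open. Indeed, variables and opening brackets plainly preserve this bound, and a closing bracket is read only when $k\ge1$, in which case $|j-1|\le k$. By Lemma 1, the run therefore ends in $(L,E(\eta))$. ∎

**Proof of Theorem 1:** Unfold a circuit of depth at most $d$ into an expression, writing $[E]$ for NOT, $EF$ for OR, and $[[E][F]]$ for AND. The unfolded circuit has at most $2^d$ leaves and fewer than $2^d$ gates, and each gate contributes at most six brackets. The expression thus has length at most $\ell=7\cdot2^d$, and its nesting is at most $h=2d$.

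For $d=\lceil c\log n\rceil$, with $c$ any positive constant, $\ell$ is polynomial in $n$. Lemma 2 then gives a prediction-preserving reduction to $\mathcal S^{{\rm LDFA}(2d+2)}$. The width $2d+2$ is logarithmic in $n$, and also in the number of states, which exceeds $2^d$. Proposition 1 completes the proof. ∎

## 4. Relation to earlier constructions

### 4.1. Cohen's reductions

For circuits of depth $\log n$, the proof above gives level width $2\log n+2$, exactly Cohen's bound. As in his construction, there is a single accepting state, on the last level. Our strings have length $O(n^2)$, against his bound of $O(n^3)$. The two-letter alphabet is a convenience rather than a new hardness result, since it can also be obtained from three letters by block coding.

Cohen has two further width bounds. The first (his Lemma 1) is for the class $\mathcal B^d_{n,*}$ of complete binary formulae of height $d$, with monomials at the leaves, OR at odd heights, and AND at even heights. The second is for DNF, and has a separate construction (in his Theorem 8). Both are instances of Lemma 2.

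**Corollary 1.** *We have $\mathcal B^d_{n,*}\trianglelefteq\mathcal S^{{\rm LDFA}(d+2)}$, with sizes polynomial in $n$ and $2^d$, and ${\rm DNF}\trianglelefteq\mathcal S^{{\rm LDFA}(3)}$.*

**Proof:** Extend each assignment with $n$ new variables holding the complements of the old ones. The negation of a monomial is then a string of at most $2n$ variables, and so has nesting $0$.²

For $b\in\mathcal B^d_{n,*}$, define an expression $E_b$ as follows. If $d=0$, it is the negation of the monomial $b$. Otherwise it is $[E_{b_1}][E_{b_2}]$, where $b_1$ and $b_2$ are the children of $b$. By induction, $E_b$ has nesting $d$ and length $O(n2^d)$, and denotes $b$ for odd $d$ and $\neg b$ for even $d$. Apply Lemma 2, making $(L,0)$ the accepting state when $d$ is even.

For DNF, dummy variables let us assume that there are at most $n$ terms. If $N_1,\ldots,N_s$ are their negations, the formula is $[N_1]\cdots[N_s]$. This has nesting at most $1$ and length $O(n^2)$, so Lemma 2 applies again. ∎

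### 4.2. Formula evaluation in small space

The ingredients of the proof have a long history. The bracket notation is that of Spencer-Brown (1969), and goes back to Peirce's entitative graphs. The counter performs ordinary short-circuit evaluation, as Cohen's gadgets also do. Lynch (1977) showed that formulae can be evaluated in logarithmic space, and Lange (2012) gives automata for a two-letter bracket encoding of the formula value problem. The correspondence between formula depth and width is also familiar for branching programs; see, for example, Chen et al. (2015, Proposition 4.6). Our repeated block is akin to the device by which Pitt and Warmuth (1990) repeat an input so that a one-way automaton can find the bit it needs. We claim none of these ideas. Our contribution is the short reduction obtained by combining them through Lemma 1.

Another route is to invoke the theorem of Barrington (1989). It converts a log-depth circuit into polynomially many instructions, each permuting five states according to one input bit. Using these instructions in place of our symbols in Lemma 2 would lower the level width to five. That route, however, leaves the evaluation of the formula to Barrington's theorem, whose proof uses commutators in a nonsolvable group. Lemma 1 shows that Cohen's theorem needs no such algebra.

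## 5. Conclusions

We have reproved the cryptographic hardness of the dual DFA problem for acyclic, leveled automata of logarithmic level width. The automaton cycles through the $n+2$ rules for a counter, and the target string selects those that spell out a formula. Since each subformula acts on the counter as one variable would, the formula need not be balanced or alternating, and the same construction serves for both circuits and DNF.

## Notes

1. This is the form in which Cohen uses Theorem 4 of Kearns and Valiant (1989). The result is often stated for polynomial-size formulae, which is equivalent by Spira (1971).
2. To cover empty monomials and empty disjunctions, admit the empty string as an expression of value $0$. Lemmas 1 and 2 hold unchanged.

## References

Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1):150–164.

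Chen, S., Steinke, T., & Vadhan, S. (2015). Pseudorandomness for read-once, constant-depth circuits. arXiv:1504.04675.

Cohen, W. W. (1998). Hardness results for learning first-order representations and programming by demonstration. *Machine Learning*, 30:57–87.

Kearns, M. & Valiant, L. (1989). Cryptographic limitations on learning Boolean formulae and finite automata. In *Proceedings of the 21st Annual ACM Symposium on Theory of Computing*. ACM Press.

Kearns, M. & Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1):67–95.

Lange, K.-J. (2012). The Boolean formula value problem as formal language. In *Languages Alive*, Lecture Notes in Computer Science 7300. Springer.

Lynch, N. (1977). Log space recognition and translation of parenthesis languages. *Journal of the ACM*, 24(4):583–590.

Pitt, L. & Warmuth, M. (1990). Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41:430–467.

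Spencer-Brown, G. (1969). *Laws of Form*. Allen & Unwin, London.

Spira, P. M. (1971). On time-hardware complexity tradeoffs for Boolean functions. In *Proceedings of the Fourth Hawaii International Conference on System Sciences*, pages 525–527.

ten Cate, B., Funk, M., Jung, J. C., & Lutz, C. (2024). On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters*, 183. arXiv:2208.10255.
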